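# Canceling Strong States in Gaussian Interference Networks: An Exact Arithmetic Criterion for Acyclic Networks and a Dichotomy for All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the real $K$-user Gaussian interference channel (IC) with additive, possibly correlated Gaussian states, all known noncausally to all transmitters. The channel admits *full cancellation* if, for every state covariance, all users can simultaneously attain their capacities without state or interference. We show that this is impossible when a normalized gain matrix $M$ has $|\det M|<1$. We give a necessary and sufficient condition when $|\det M|=1$, which includes every acyclic network at all powers. The condition is arithmetic: the normalized gains must have a rational ratio around each undirected cycle, and those entering each receiver must have a large common divisor in a generalized sense. For an arbitrary interference graph, full cancellation holds on a nonempty open set of gains if the users not reachable from a directed cycle form a forest, and only on a null set otherwise. The exact set of gains is left undetermined when $|\det M|>1$.

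## 1 Introduction

An additive state known to the transmitter does not reduce the capacity of a Gaussian channel, however strong it is [1]. This property extends to several multiuser channels [2] and fails for multicast [3]. In an IC, the signal with which a transmitter fights its own state also reaches the other receivers, so state and interference must be handled together.

The two-user IC with one common state was studied in [4], and with differently scaled copies of one state in [5]. Sun, Duan, Liang and Shamai [6] treated two correlated states. They found conditions under which cooperative dirty paper coding attains both point-to-point capacities. Lattice strategies for known states were developed in [7], extended to the multiple access channel in [8], and applied to two-user ICs in [9], [10]. For ICs without states, [11] aligns lattices when a cyclic ratio of gains is rational, and [12] shows by additive combinatorics that rationality affects the degrees of freedom.

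The conditions in [6] are sufficient conditions, and they depend on the state covariance. Likewise, rationality is a requirement of one scheme in [11] and a high-power phenomenon in [12]. We ask two questions at fixed power. (1) For which gains can states of every strength be canceled at no cost? (2) On which interference graphs can this be done without fine tuning of the gains?

Theorem 1 answers the first question whenever $|\det M|\le1$, and hence for all acyclic networks. For example, with unit powers and unit noise, the channel
$$Y_1=X_1+4X_2+aX_3+S_1+N_1,\quad Y_2=X_2+4X_3+S_2+N_2,\quad Y_3=X_3+S_3+N_3 \tag{1}$$
admits full cancellation **if and only if $a$ is an integer multiple of 4**. Without states, successive decoding attains the same rates for every $|a|\ge\sqrt{18}$. Theorem 2 answers the second question for every graph.

The main work is the converse, which recovers a lattice structure from an arbitrary sequence of optimal codes. It uses Wasserstein continuity of entropy [13] and the Kaimanovich–Vershik inequality [14]. It also adapts two ideas from additive combinatorics: conditioning as in the entropic Balog–Szemerédi–Gowers lemma [15], and splitting sums of dilates into residue classes [16].

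## 2 Channel Model

Receiver $j\in\{1,\dots,K\}$ observes
$$Y_j=X_j+\sum_{k\ne j}a_{jk}X_k+S_j+N_j .$$
The noises are independent $\mathcal N(0,1)$ variables and $S=(S_1,\dots,S_K)\sim\mathcal N(0,Q)$. Both are i.i.d. in time. The messages $W_k$ are independent and uniform. Encoder $k$ maps $W_k$ and all the state sequences to a codeword with $\|X_k\|^2\le nP_k$, where $P_k>0$. The receivers do not know the states. The capacity region is defined under vanishing average error probability.

Put $p_k=1+P_k$, $\alpha_k=P_k/p_k$ and $C_k=\frac12\log p_k$, with natural logarithms. The capacity region lies in $\prod_k[0,C_k]$. The channel admits **full cancellation** if equality holds for every $Q$.

The region can only shrink when $Q$ grows in the semidefinite order, because one can fix a good realization of the additional independent state. So if full cancellation fails, there are $q,\epsilon>0$ such that the sum capacity is at most $\sum_kC_k-\epsilon$ for all $Q\succeq qI$. No fixed nonsingular correlation then avoids the loss once the states are strong.

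Define $M$ by
$$M_{jj}=1,\qquad M_{jk}=a_{jk}\sqrt{\alpha_j\alpha_k}\quad(j\ne k).$$
Set $G_k=X_k/\sqrt{\alpha_k}$, and multiply $Y_j$ and $S_j$ by $\sqrt{\alpha_j}$ without renaming them. The channel becomes
$$Y_j=Z^0_j-G_j/p_j+\sqrt{\alpha_j}N_j,\qquad Z^0=MG+S,\qquad \|G_k\|^2\le np_k. \tag{2}$$

The *interference graph* has a link $k\to j$ when $j\neq k$ and $a_{jk}\ne0$. The network is *acyclic* if this graph has no directed cycle. In that case $\det M=1$.

## 3 Small-Determinant Regime

### 3.1 State-Dependent $K$-User IC

**Definition 1.** The matrix $M$ is *aligned* if there are a finite set of primes $\ell$, real numbers $x_k(\ell)$, and real numbers $e_{jk}(\ell)\ge0$ for the links $k\to j$, such that
$$|M_{jk}|=\prod_\ell \ell^{\,e_{jk}(\ell)}, \tag{3a}$$
$$e_{jk}(\ell)-x_k(\ell)+x_j(\ell)\in\mathbb Z, \tag{3b}$$
$$\prod_\ell \ell^{\,\min_{k\to j}e_{jk}(\ell)}\ge\sqrt{p_j}\quad\text{for every $j$ with an incoming link.} \tag{3c}$$

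Thus the gains are factored into primes with real exponents, and (3c) bounds their greatest common divisor at each receiver. Around an undirected cycle, multiply the gains of the forward links and divide by those of the backward links. By (3b), this *cycle ratio* is rational.

**Proposition 1.** *If $M$ is invertible and aligned, the channel admits full cancellation.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *If the channel admits full cancellation, then $|\det M|\ge1$. If moreover $|\det M|=1$, then $M$ is aligned.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Suppose $|\det M|\le1$. The channel admits full cancellation if and only if $|\det M|=1$ and $M$ is aligned. In particular, an acyclic network admits full cancellation if and only if $M$ is aligned.*

*Proof.* Combine Propositions 1 and 2. ∎

**Remark 1.** Once the cycle ratios are known to be rational, Definition 1 is a finite linear feasibility problem. The ratios determine the integers in (3b) up to integer shifts of the $x_k$, and the primes that occur in no ratio can be merged into one. On a forest a single prime suffices, and alignment means that $M_{jk}^2\ge p_j$ on every link.

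### 3.2 State-Dependent Two-User IC and Z-IC

Let $a=a_{12}$, $b=a_{21}$ and $g=ab\,\alpha_1\alpha_2$, so that $\det M=1-g$. Up to the factor $p_1p_2$, this determinant is the denominator of the dirty paper coefficients in [6, Theorem 1].

**Corollary 1.** *If $0<g<2$, full cancellation is impossible. If $g=2$, it holds if and only if $a^2\alpha_1\alpha_2\ge p_1$ and $b^2\alpha_1\alpha_2\ge p_2$. If $b=0$ and $a\ne0$, it holds if and only if $a^2\alpha_1\alpha_2\ge p_1$.*

*Proof.* The first claim is the determinant bound. In the other cases the inequalities follow from (3a) and (3c). They are sufficient because the prime 2 alone gives a valid factorization. ∎

For $P_1=P_2=1$ and $a=b$, the interference is very strong when $a^2>2$. Yet sufficiently strong nonsingular states reduce the capacity throughout $2<a^2<8$, and no state reduces it at $a^2=8$.

### 3.3 State-Dependent Triangular IC

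**Corollary 2.** *Let $K=3$, with exactly the links $2\to1$, $3\to1$ and $3\to2$. Full cancellation holds if and only if $|a_{13}/(\alpha_2a_{12}a_{23})|=u/v$ for coprime positive integers $u,v$, and*
$$M_{23}^2\ge p_2,\qquad M_{12}^2\ge p_1,\qquad M_{13}^2\ge u^2p_1 .$$

*Proof.* The stated ratio is $|M_{13}/(M_{12}M_{23})|$. Write $\mathrm{ord}_\ell$ for the exponent of $\ell$ in a rational number. Given (3a), condition (3b) says that the ratio is rational and that $e_{13}-e_{12}-e_{23}=\mathrm{ord}_\ell(u/v)$. Hence $\min(e_{12},e_{13})$ is at most both $e_{12}$ and $e_{13}-\mathrm{ord}_\ell(u)$. Necessity now follows from (3c).

Conversely, choose $\tau\in[0,1]$ with $v^\tau=\min(v,|M_{23}|)$ and a prime $\ell_0\nmid uv$. Factor
$$|M_{23}|=v^\tau\ell_0^{\,z},\qquad |M_{12}|=v^{1-\tau}\ell_0^{\,y},\qquad |M_{13}|=u\,\ell_0^{\,y+z}.$$
Here $z\ge0$ and $\ell_0^{\,y}=\min(|M_{12}|,|M_{13}|/u)\ge\sqrt{p_1}$, so $M$ is aligned. ∎

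In example (1) we have $|a|=8u/v$, and the condition is $v\le2$. The case $a=0$ is covered by Remark 1.

## 4 General Interference Graphs

Let $\mathcal F$ be the set of users that lie on a directed cycle or can be reached from one. Call the remaining users the *core*. The core is acyclic and receives no link from $\mathcal F$. For $J\subseteq\mathcal F$, let $M_J$ be the submatrix of $M$ with rows $J$ and columns $\mathcal F$.

Large gains within $\mathcal F$ let small shifts of the codebooks move the states onto sparse sets that the receivers can decode. These users then need no arithmetic condition.

**Proposition 3.** *There is a constant $\Theta$, depending only on $K$ and the powers, such that full cancellation holds under the following conditions.*

1. *The submatrix of $M$ on the core is aligned.*
2. *In each row $j\in\mathcal F$, the nonzero entries, ordered by absolute value, start with $M_{jj}=1$ and grow by a factor greater than $\Theta$ at each step.*
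3. *$\det(M_JM_J^{\mathsf T})>\Theta$ for every nonempty $J\subseteq\mathcal F$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Fix the powers and the interference graph, and let the gains of its links vary. If the core is a forest as an undirected graph (possibly empty), full cancellation holds on a nonempty open set of gains. Otherwise it holds only on a set of Lebesgue measure zero.*

*Proof.* Full cancellation passes to the core: take the other states independent of the core's states and fix a good realization of them. If the core contains an undirected cycle, Theorem 1 makes its ratio rational. This confines the gains to a null set.

Now let the core be a forest, and take $M_{jk}^2>p_j$ on its links. On links entering $\mathcal F$, set $M_{jk}=t^{w_{jk}}$, where the $w_{jk}$ are distinct powers of 2, and let $t\to\infty$. Condition 2 eventually holds.

Different nonzero terms of a minor of $M_J$ have different degrees in $t$. By the Cauchy–Binet formula, condition 3 eventually holds if some maximal minor has a term containing a link. Every user in $\mathcal F$ has an incoming link from $\mathcal F$. If some $j\in J$ has one from $k\in\mathcal F\setminus J$, use the columns $(J\setminus\{j\})\cup\{k\}$. Otherwise $J$ contains a directed cycle, and the principal minor works. All the inequalities are strict, so they hold on an open set. ∎

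For instance, the triangular IC admits full cancellation for almost no gains, however large. Adding the interfering link $2\to3$ empties its core and produces an open set of such gains.

## 5 Conclusion

We determined when states of arbitrary strength can be fully canceled in Gaussian ICs with $|\det M|\le1$, and on which graphs this is possible for an open set of gains. In acyclic networks, the arithmetic constraints of lattice alignment bind every code. Two questions remain: the exact set of gains when $|\det M|>1$, and the size of the loss, which our converse does not quantify.

# Appendix

## A. Proof of Proposition 1

A lattice in $\mathbb R^n$ has *scale* $\rho$ if its covolume equals the volume of a ball of radius $\rho\sqrt n$. Siegel's theorem [17] states that a Haar-random lattice of covolume $v$ satisfies $\mathbb E\sum_{\lambda\ne0}f(\lambda)=v^{-1}\int f$ for integrable $f\ge0$.

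**Lemma 1.** *Let $\Gamma^c\subset\Gamma$ each be Haar distributed, with scales tending to $\sqrt p/(1+\epsilon)$ and $1+2\epsilon$. Let $w$ be a coset of $\Gamma^c$ in $\Gamma$. Given the lattices, let $d$ be uniform modulo $\Gamma^c$ and independent of $w$ and of a vector $T$. With probability tending to one:*

- *the encoder can choose $G\in w+d-T$ with $\|G\|^2\le np$;*
- *the point of $\Gamma$ nearest to $-G/p+\sqrt\alpha N$ is $0$.*

*Proof.* The number of candidates for $G$ has mean $\mu=(1+\epsilon+o(1))^n$. By Siegel's theorem its variance is $\mu$, which proves the first claim.

Given the lattices, $G$ lifts a uniform point of $\mathbb R^n/\Gamma^c$. Its density is therefore at most $\mu$ times the uniform density on the ball. Since $1/p+\alpha=1$, the noise has norm at most $(1+\epsilon')\sqrt n$ with high probability. By Siegel's theorem, a nonzero point of $\Gamma$ is this close to the noise with probability at most $\mu\big((1+\epsilon')/(1+2\epsilon+o(1))\big)^n$. This tends to zero for small $\epsilon'$. ∎

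For an exponent vector $e=(e(\ell))$, define
$$\Gamma_j(e)=\theta_n\prod_\ell\ell^{-x_j(\ell)}\;\Psi\,\operatorname{diag}\Big(\prod_\ell\ell^{\lfloor x_j(\ell)+e(\ell)+i/n\rfloor}\Big)_{i=0}^{n-1}\mathbb Z^n ,\qquad \Psi\in SL_n(\mathbb R).$$
We use finitely many of these lattices. At $\Psi=I$ they are commensurable up to scaling, so the intersection of their stabilizers has finite index in each stabilizer. Draw $\Psi$ uniformly from a fundamental domain of this intersection. Each lattice is then Haar distributed.

Since $\sum_i\lfloor y+i/n\rfloor=\lfloor ny\rfloor$, we can choose $\theta_n$ so that the scale of $\Gamma_j(e)$ tends to $(1+2\epsilon)\prod_\ell\ell^{e(\ell)}$. Also $\Gamma_j(e)\subset\Gamma_j(e')$ when $e\ge e'$. By (3a) and (3b),
$$M_{jk}\Gamma_k(0)=\Gamma_j(e_{jk}).$$

Put $\Gamma_j=\Gamma_j(0)$. By (3c), for small $\epsilon$ we can choose $0\le e\le\min_{k\to j}e_{jk}$ so that $\Gamma_j^c=\Gamma_j(e)$ has the scale required in Lemma 1. If $j$ has no incoming link, the upper constraint is absent.

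Messages are cosets of $\Gamma^c_k$ in $\Gamma_k$. Encode as in Lemma 1 with independent dithers and $T=M^{-1}S$. This is the linear precoding of [6] combined with the lattice strategy of [7]. Then $\lambda_k=G_k+T_k-d_k$ lies in the message coset, and
$$Y_j-(Md)_j=\lambda_j+\sum_{k\to j}M_{jk}\lambda_k-G_j/p_j+\sqrt{\alpha_j}N_j .$$
The sum lies in $\Gamma_j^c$, so nearest-point decoding recovers the message. The rates tend to $C_j-\log((1+\epsilon)(1+2\epsilon))$. Fix a good realization of the lattices and dithers, and let $\epsilon\to0$. ∎

## B. Proof of Proposition 2

For each $m$, let the states in (2) be independent with variance $m$. Choose codes of length $n=n_m\ge m$ whose rates tend to $(C_k)$ and whose error probabilities tend to zero.

We use the following conventions.

- Limits in $m$ are taken along a fixed free ultrafilter. We write $a\doteq b$ for $\lim(a-b)=0$ and $a\lesssim b$ for $\lim(a-b)\le0$.
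- Entropies and mutual informations are divided by $n$. Differential entropy is shifted so that $\mathcal N(0,\sigma^2I_n)$ has entropy $\log\sigma$.
- The *power* of a vector is $\mathbb E\|\cdot\|^2/n$, and variances are normalized in the same way.
- $N$ and $N'$ denote fresh standard Gaussian noise, and $X$ denotes a generic tuple of vectors in $\mathbb R^n$.

**Lemma 2.**

(a) *Let $Y=X+\sigma N$, with $\sigma>0$ fixed and $N$ independent of $(X,A)$. If $Y'-Y$ has vanishing power, then $h(Y'|A)\lesssim h(Y|A)$.*

(b) *Let $E=(E_1,\dots,E_r)$ have powers $\lesssim s_i$ and satisfy $h(E|B)\gtrsim\sum_i\frac12\log s_i$. Let $\hat E$ be independent Gaussian noise with variances $s_i$. If $X$ is a function of $B$ and $A-B-E$ is a Markov chain, then $h(X+E|A)\doteq h(X+\hat E|A)$.*

*Proof.* (a) This is a variant of [13]. The function $\varphi=-\log p_{Y|A}$ has Hessian at most $I/\sigma^2$, and $\nabla\varphi(Y)$ has bounded power. Bound the entropy of $Y'$ by the cross entropy $\mathbb E\varphi(Y')$, and expand $\varphi$ at $Y$.

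(b) The conditional divergence of $E$ from the law of $\hat E$ is $o(n)$. Talagrand's inequality [18] states that $W_2^2(\mu,\mathcal N(0,\Sigma))\le2\|\Sigma\|D(\mu\|\mathcal N(0,\Sigma))$. It gives a coupling, conditionally on $B$, in which $E-\hat E$ has vanishing power. Part (a) then gives one inequality. For the other,
$$h(X+E|A)-h(E|B)\ge I(B;X+E+\eta N|A)\gtrsim h(X+\hat E|A)-\sum_i\tfrac12\log(s_i+\eta^2),$$
by data processing and (a). Let $\eta\to0$. ∎

### Step 1: Receiver $j$ can decode $Z_j^0$

Fix $j$ and drop it from the notation. Put $F=Z^0-G$ and $E=Y-F=\alpha G+\sqrt\alpha N_j$. Then $F$ is independent of $W$, and $E$ has power at most $P$. Fano's inequality gives
$$C\lesssim I(W;Y|F)\le h(E|F)-\tfrac12\log\alpha\le C,$$
so $h(E|F)\doteq\frac12\log P$.

Fix $\epsilon>0$, let $\Xi=F+N/\sqrt\epsilon$, and transform $(Y,\Xi)$ invertibly into
$$Y'=Y+\epsilon P\,\Xi,\qquad Y''=\frac{Y-\Xi/p}{\alpha}=Z^0+\frac{N_j}{\sqrt\alpha}-\frac{N}{P\sqrt\epsilon}.$$
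The Gaussian noises in $Y'$ and $Y''$ are uncorrelated and hence independent. Maximum-entropy bounds give
$$I(F;Y,\Xi)-I(F;Y')\le h(Y-\Xi)+h(Y'|F)-h(Y',Y-\Xi|F)\le\tfrac12\log P-h(E|F)\doteq0.$$
Expanding $I(F,G,W;Y,\Xi)$ in two ways gives
$$I(W;Y)+I(F;Y')+I(Z^0;Y''|Y',W)\le I(F;Y,\Xi)+C.$$
Thus $I(Z^0;Y''|Y',W)\doteq0$.

Averaging finitely many conditionally independent copies of $Y''$ shows that $h(Z^0+\delta N'|Y',W)\doteq\log\delta$ for every fixed $\delta>0$. Replacing $Y'$ by $(Y,\Xi)$ cannot increase this entropy. Dropping $\Xi$ then increases it by at most $I(F;\Xi|Y,W)\le\frac12\log(1+\epsilon P)$. Since $\epsilon$ is arbitrary,
$$h(Z_j^0+\delta N\,|\,Y_j,W_j)\doteq\log\delta. \tag{4}$$

Choose $\delta=\delta_m\to0$ so slowly that (4) still holds. With new standard Gaussian noise $N^0$, set
$$Z=Z^0+\delta N^0,\qquad B_j=(Z_j,W_j),\qquad B=(B_1,\dots,B_K).$$

### Step 2: The determinant

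The $B_j$ are conditionally independent given $\zeta=(S,W,N_1,\dots,N_K)$. By (4) and Fano's inequality,
$$I(\zeta;B_j)\doteq I(Y_j;B_j)\lesssim\tfrac12\log m-h(Y_j|B_j).$$
On the other hand,
$$\sum_jI(\zeta;B_j)\ge I(\zeta;B)\ge I(S,W;B)\doteq\sum_jC_j+\tfrac K2\log m-h(S|B). \tag{5}$$
Therefore
$$\sum_j\big(C_j+h(Y_j|B_j)\big)\lesssim h(S|B)=h(MG+\delta N^0|B). \tag{6}$$
The left side is bounded below because of the channel noise. If $M$ were singular, the right side would tend to $-\infty$. So $M$ is invertible.

Put $G'=G+\delta M^{-1}N^0$ and $s_j=e^{2h(G'_j|B_j)}\lesssim p_j$. The right side of (6) is
$$\log|\det M|+h(G'|B)\le\log|\det M|+\sum_j\tfrac12\log s_j.$$
Lemma 2(a) and the conditional entropy power inequality give $h(Y_j|B_j)\gtrsim\frac12\log(s_j/p_j^2+\alpha_j)$. Hence
$$0\lesssim\sum_j\tfrac12\log\Big(\frac1{p_j}+\frac{P_j}{s_j}\Big)\lesssim\log|\det M|.$$
This proves $|\det M|\ge1$.

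From now on let $|\det M|=1$. All the preceding bounds, including the first one in (5), are then asymptotically tight. Writing $B_{-j}$ for the entries other than $j$, we obtain
$$h(G'|B)\doteq\sum_jC_j,\qquad h(Y_j|B_j)\doteq0,\qquad I(B_j;B_{-j})\doteq0. \tag{7}$$

### Step 3: A discrete entropy

For a tuple $X$ and side information $A$, define
$$H_A(X)=\sup_{\eta>0}\ \lim I(X;X+\eta N|A).$$
The following properties hold.

**(H1)** $H_A(X)$ is unchanged by adding a function of $A$ or a vector of vanishing power, and by adjoining a linear combination of entries of $X$. The second claim is Lemma 2(a). The third holds because the precision of the observation changes by a bounded factor.

**(H2)** $H_A$ is monotone, submodular, and additive over tuples that are independent given $A$, since this is true for each $\eta$. When it is finite, we define $H_A(X|X')$ and $I_A(X;X')$ by the usual formulas, and the Shannon inequalities apply. The chain rule gives $H_A(X|X')=\inf_\eta H_{A,X'+\eta N}(X)$.

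**(H3)** $H_A(X)=H_{A,A'}(X)+\sup_\eta\lim I(X+\eta N;A'|A)$. The last term is at most $\lim I(X;A'|A)$, with equality if $A'$ is $X$ plus Gaussian noise. In particular, raising the noise variance of such an observation from $\nu$ to $\nu'$ raises $H_{A,A'}(X)$ by at most $\frac12\log(\nu'/\nu)$ per vector.

For conditionally independent vectors, (H1) and (H2) imply the Kaimanovich–Vershik inequality
$$H_A(X+X'+X'')-H_A(X+X')\le H_A(X+X'')-H_A(X). \tag{8}$$

Call a vector $X$ *$\nu$-sparse given $A$* if $H_{A,X+\sqrt\nu N}(X)=0$. This property persists when $A$ is enlarged. If such an $X$ has conditional variance at most $v$ given $A$, then (H3) gives
$$H_A(X)\le\tfrac12\log(1+v/\nu). \tag{9}$$

Put $F'_j=Z_j-G'_j=S_j+\sum_{k\ne j}M_{jk}G'_k$. This vector does not involve $W_j$, and $Y_j-F_j'$ has power $\lesssim P_j$. Hence $I(W_j,Z_j+\eta N;Y_j|F'_j)\lesssim C_j$. The message alone uses all of this information, and $H_{Y_j}(Z_j)=0$ by (4). It follows that
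$$H_{F'_j,W_j}(Z_j)=0,\qquad H_{F'_j}(Z_j)\le C_j=H_S(G_j), \tag{10}$$
where the last equality is Fano's inequality.

By (7), Lemma 2(b) lets us replace $Y_j-Z_j$ and $G'_j$ by Gaussian noise in these observations. Thus
$$Z_j\text{ is }1\text{-sparse, and it is }p_j\text{-sparse given }W_j. \tag{11}$$

### Step 4: Extracting a lattice

Alignment can be checked separately on each connected component of the undirected graph. Fix a component that has a link $k\to j$.

Let $W^*$ be a fresh message for user $k$. A star marks the result of substituting it for $W_k$, with the same $S$ and $N^0$. Put $\omega=(S,W,N^0)$ and
$$D=M_{jk}(G_k^*-G_k)=M_{jk}(Z_k^*-Z_k)=Z_j^*-Z_j .$$
By (7), $I(Z_k,F_k';Z_j)\doteq0$. By (10), $H_{F'_k}(Z_k^*)\le C_k=H_\omega(Z_k^*)$, so $I(Z_k^*+\eta N;\omega|F_k')\doteq0$. Together these give
$$I(D+\eta N;Z_j)\doteq0\quad\text{for every }\eta>0. \tag{12}$$

Let $(Z^{(i)})_{i\in\mathbb Z}$ be the stationary Markov chain whose consecutive pairs are distributed as $(Z_j,Z_j^*)$. It is reversible. Put $\Omega=Z^{(0)}$ and $\Delta_R=Z^{(R)}-Z^{(0)}$. We show that signed sums of copies of $\Delta_1$, independent given $\Omega$, remain 1-sparse.

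Apply (12) to each increment and use the Markov property. This gives $I(\Delta_R+\eta N;\Omega)\doteq0$. With (9) and (11), we obtain
$$a(R):=H(\Delta_R)=H_\Omega(\Delta_R)=O(\log(R+1)).$$
Given $\Omega$, the vector $\Delta_{-1}$ is a copy of $\Delta_1$ independent of $\Delta_R$. Also $H_\Omega(\Delta_R-\Delta_{-1})\le a(R+1)$. If $X$ is a sum of $s$ conditionally independent copies of $\Delta_1$, then (8) gives
$$I_\Omega(X;\Delta_R-X)\le s\,\big(a(R+1)-a(R)\big). \tag{13}$$
The right side is arbitrarily small for suitable $R$.

Write $\sigma(X)=H_{\Omega,X+N}(X)$. For any $X$ and $V$ of finite entropy,
$$\sigma(X)\le I_\Omega(X;V)+\sigma(X+V). \tag{14}$$
Indeed, revealing $V$ lowers $\sigma(X)$ by at most $I_\Omega(X;V)$, and it turns $X+N$ into an observation of $X+V$.

Take $V=\Delta_R-X$ in (14). Since $\sigma(\Delta_R)=0$, (13) gives $\sigma(X)=0$. By (9), the entropy of an $s$-fold sum is $O(\log s)$. By (8), its increments decrease to zero.

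Next let $X,X',X''$ be independent such sums, where $X''$ has many terms. Apply (14) to $X-X'$ with $V=X''+X'$. This gives $\sigma(X-X')=0$.

Let $\xi_s$ be the difference of two conditionally independent $s$-fold sums. We have shown that, given $\Omega$, it is symmetric and 1-sparse. By (8) and (9) again,
$$H_\Omega(\xi_{s+1})-H_\Omega(\xi_s)\to0. \tag{15}$$

Finally we attach $\Omega$ to the code. Choose $\eta_m\to0$ so slowly that (12) still holds. The vectors $D+\eta_mN$ and $\Delta_1+\eta_mN'$ have the same law. Identify them, and make $(\omega,W^*)$ and $(\Omega,\Delta_1)$ conditionally independent given their common value. Then $D-\Delta_1$ has vanishing power and $I(\Omega;\omega,W^*)\doteq0$. So (10), (11) and the first relation in (7) remain true given $\Omega$.

### Step 5: The codewords are locally independent

Put $U=M^{-1}Z$ and $T=M^{-1}S=U-G'$. For $L=(L_1,\dots,L_K)$, let $O_L$ consist of the $U_i$ observed in independent Gaussian noises of variances $L_i$. Write $H_L=H_{\Omega,O_L}$, and assume $L_i\ge p_i$ unless stated otherwise.

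By Lemma 2(b), we may exchange $T$ and $O_p$ as side information about $U$. Since $H_T(U)\le\sum_iC_i$, (H3) gives
$$H_L(U)\le\sum_i\tfrac12\log L_i. \tag{16}$$

Let $A$ be generated from $(B,\Omega)$ using independent randomness. For $L_i\ge1$, set
$$\Phi(L_i)=H_{A,O_L}(U_i|U_{-i})-\tfrac12\log L_i.$$
This does not depend on the other entries of $L$. It is convex by (H2) and (H3), because differential entropy is concave in the variance of added Gaussian noise. Given $U_{-i}$, observing $U_i$ amounts to observing $Z_i$, so $\Phi(1)=0$ by (11). Therefore, for $L_i\ge p_i$,
$$\Phi(L_i)\ge\frac{L_i-1}{P_i}\,\Phi(p_i)=\frac{L_i-1}{P_i}\big(H_{A,T}(U_i|U_{-i})-C_i\big). \tag{17}$$

For $A=(\Omega,W_{-i})$ the right side is zero by (10). Comparing with (16), we obtain
$$H_L(U_i)=\tfrac12\log L_i,\qquad H_L(U)=\sum_iH_L(U_i). \tag{18}$$
The same bounds show that conditioning on $W_i$ and $U_i$ does not lower $H_L(U_{-i})$. It therefore does not lower the entropy of $Z_i-U_i$, which is a linear form in $U_{-i}$. Now (9) and (11) give, for every $i$,
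$$H_L(Z_i)\le\tfrac12\log\Big(1+\sum_lM_{il}^2L_l\Big),\qquad H_L(Z_i-U_i)\le\tfrac12\log\Big(1+\frac1{p_i}\sum_{l\ne i}M_{il}^2L_l\Big). \tag{19}$$

### Step 6: Residues

Adding $c\,\xi_s$ with $s$ large imitates reduction modulo $c$ times a lattice. Let $A$ include $\Omega$, and let $V=(V_0,\dots,V_r)$ have finite entropy. For $c_i>0$, define
$$H_A(V_0,\,V_1\bmod c_1,\dots,V_r\bmod c_r)=\lim_{s_1,\dots,s_r\to\infty}I_A(V;\,V_0,V_1+c_1\xi_{s_1},\dots,V_r+c_r\xi_{s_r}).$$
The $\xi_{s_i}$ are fresh and independent given $\Omega$. The limit exists by data processing. The observations are conditionally independent given $V$, so this extension is monotone and submodular.

Below, "determines" means that the conditional entropy is zero. We omit the subscript $A$.

**(R1)** *$V$ determines $V\bmod c$. The residues $V\bmod c$ and $V'\bmod c$ determine $(V\pm V')\bmod c$.*

The first claim is immediate. For the second take $c=1$. Given $V+\xi_s$ and $V'+\xi_{s'}$, the observation $V\pm V'+\xi_{s''}$ adds information at most $H_\Omega(\xi_{s+s'+s''})-H_\Omega(\xi_{s''})$. By (15), this vanishes as $s''\to\infty$.

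By scaling and symmetry, $tV\bmod|t|c$ is equivalent to $V\bmod c$. Consequently, $V\bmod c$ and $V\bmod c'$ determine $V\bmod c''$ whenever $1/c''$ is an integer combination of $1/c$ and $1/c'$.

**(R2)** *$H(V\bmod c)\le I(V;V+V')+H(V'\bmod c)$.*

Indeed, $V\bmod c$ is determined both by $V$ and by the pair $(V+V',\,V'\bmod c)$.

**(R3)** *$D\bmod1$ and $\xi_s\bmod1$ have entropy zero.*

This follows from (15).

**(R4)** *If $V$ has conditional variance at most $v$, then $H(V|V\bmod c)\le\frac12\log(1+v/c^2)$.*

Apply (9) to $H(V|V+c\xi_s)=H(\xi_s|V+c\xi_s)$.

**(R5)** *For a positive integer $\ell$, $\;0\le H(V\bmod\ell c)-H(V\bmod c)\le\log\ell$.*

The lower bound is (R1). For the upper bound take $c=1$. Let $\Sigma_t=\sum_{i<t}\ell^i\xi_s^{(i)}$, with conditionally independent copies of $\xi_s$. By (R1), (R3) and (R4), $H(\Sigma_t)\le t\log\ell+O(\log t)$. By (R2) applied to $\xi_s$ and $\ell\Sigma_t$,
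$$H(\xi_s\bmod\ell)\le H(\Sigma_{t+1})-H(\Sigma_t).$$
Summing over $t$ gives $H(\xi_s\bmod\ell)\le\log\ell$. Then (R2) gives $H(V\bmod\ell)\le I(V;V+\xi_s)+\log\ell$. Let $s\to\infty$.

### Step 7: Cycle ratios are rational

Define $f_i(c)=\sup_LH_L(U_i\bmod c)$. By monotonicity, this is also the limit as all entries of $L$ tend to infinity. By (18) and (R4),
$$f_i(c)\ge\log c. \tag{20}$$

For the link $k\to j$ of Step 4, put $t_k=1/|M_{jk}|$. The inputs $G_k$ and $G_k^*$ are independent given $S$. So (R2) and (R3) give $H_{\Omega,T}(U_k\bmod t_k)=0$.

Use (17) with $i=k$ and $A=(\Omega,U_k+t_k\xi_s+\eta N)$. Letting $\eta\to0$ and then $s\to\infty$ gives $H_L(U_k|U_k\bmod t_k)\ge\frac12\log L_k$. Thus $f_k(t_k)=0$.

From here on, $k\to j$ denotes any link of the component. When all entries of $L$ are equal, (18) and (19) bound both $I_L(U_j;U_j+M_{jk}U_k)$ and $I_L(U_k;U_j+M_{jk}U_k)$ uniformly in $L$. By (R2),
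$$f_k(c)<\infty\iff f_j(|M_{jk}|c)<\infty .$$
Following a spanning tree, we find $t_i>0$ with $f_i(t_i)<\infty$ for every user $i$ of the component.

Suppose that $f_j(c)$ and $f_j(c')$ are finite and that $c/c'$ is irrational. Then $1/c$ and $1/c'$ have arbitrarily small positive integer combinations $1/c''$. By (R1), $f_j(c'')\le f_j(c)+f_j(c')$, which contradicts (20). Hence
$$r_{jk}:=|M_{jk}|\,t_k/t_j\in\mathbb Q$$
for every link. Put $r_{jj}=1$.

### Step 8: The factorization

Let $\ell_1,\dots,\ell_s$ be the primes that occur in the $r_{jk}$. For $u\in\mathbb Z^s$, write $\ell^u=\prod_a\ell_a^{u_a}$, let $u^+$ be the positive part of $u$, and put
$$g_k(u)=f_k(t_k\ell^u)-\log\ell^{u^+}.$$
By (R5), $g_k$ is finite and does not increase when a coordinate moves away from zero. The number $1/\ell^{u^+}$ is an integer combination of $1$ and $1/\ell^u$. So (R1) and (20) give $g_k\ge\log t_k-f_k(t_k)$.

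For $0\le a\le s$, let $u^{(a)}$ have its first $a$ coordinates equal to $R$ and the others equal to $-R$. The limits
$$\gamma_{k,a}=\lim_{R\to\infty}g_k(u^{(a)}+w)$$
exist and do not depend on the fixed shift $w\in\mathbb Z^s$.

Choose one more prime $\ell_0$, and define
$$x_k(\ell_a)\log\ell_a=\gamma_{k,a-1}-\gamma_{k,a}\quad(a\ge1),\qquad x_k(\ell_0)\log\ell_0=\gamma_{k,s}-\gamma_{k,0}-\log t_k,$$
$$e_{jk}(\ell)=x_k(\ell)-x_j(\ell)+\mathrm{ord}_\ell(r_{jk}).$$
Since $\sum_\ell x_k(\ell)\log\ell=-\log t_k$, conditions (3a) and (3b) hold. It remains to prove (3c) and $e_{jk}\ge0$.

Fix $j$, and consider two cases together:

- $J=\{k:M_{jk}\ne0\}$ with $\nu=1$;
- $J=\{k:k\to j\}$, if nonempty, with $\nu=p_j$.

Let $V=\sum_{k\in J}M_{jk}U_k$ and $c_a=t_j\ell^{u^{(a)}}$. Each $c_a$ is an integer multiple of $c_{a-1}$, so
$$H_L(V)=H_L(V\bmod c_0)+\sum_{a=1}^sH_L(V\bmod c_a|V\bmod c_{a-1})+H_L(V|V\bmod c_s). \tag{21}$$
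For any $k\in J$, each term is at least the corresponding term for $M_{jk}U_k$. To see this, condition on $U_{-k}$ and use (R1) and the independence in (18).

Choose any $k_0,\dots,k_s\in J$. Use $k_a$ in the $a$th middle term of (21), and $k_0$ in the first and last terms. Let $L\to\infty$ with $L_k/L_{k_0}\to0$ for $k\ne k_0$. With $\phi_{k,a}=f_k(c_a/|M_{jk}|)$, (18) and (19) give
$$\phi_{k_0,0}+\sum_{a=1}^s(\phi_{k_a,a}-\phi_{k_a,a-1})-\phi_{k_0,s}\le\log|M_{jk_0}|-\tfrac12\log\nu .$$

As $R\to\infty$,
$$\phi_{k,a}=\gamma_{k,a}+\sum_{b=1}^a\big(R-\mathrm{ord}_{\ell_b}(r_{jk})\big)\log\ell_b+o(1).$$
The terms in $R$ cancel, leaving $\sum_{a=0}^se_{jk_a}(\ell_a)\log\ell_a\ge\frac12\log\nu$. Since the $k_a$ were arbitrary,
$$\sum_\ell\ \min_{k\in J}e_{jk}(\ell)\,\log\ell\ \ge\ \tfrac12\log\nu .$$
In the first case each minimum is at most $e_{jj}(\ell)=0$. Every minimum is therefore zero, so $e_{jk}\ge0$. The second case is (3c). ∎

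## C. Proof of Proposition 3

The core uses the scheme of Appendix A with small $\epsilon<1/4$. Each user $k\in\mathcal F$ uses Lemma 1 with a vector $T_k$ of norm at most $\sqrt n$, which we choose below independently of the dithers.

*Bounded representatives.* With high probability each $\Gamma_k$ has minimum distance at least $\sqrt n/2$, by Siegel's theorem. By the variance calculation in Lemma 1, balls of radius $2\sqrt n$ around its points cover more than half of space with high probability. Its covering radius is then at most $4\sqrt n$.

Reduce every dither, and every $T_k$ of the core, modulo $\Gamma_k$ to vectors $\bar d_k$ and $\bar T_k$ of norm at most $4\sqrt n$. For $k\in\mathcal F$ put $\bar T_k=T_k$. Then
$$G_k=\lambda_k+\bar d_k-\bar T_k,\qquad \lambda_k\in\Gamma_k,\qquad \|\lambda_k\|\le c\sqrt n,$$
where $c=8+\max_k\sqrt{p_k}$. There are at most $(4c+1)^n$ possible values of each $\lambda_k$.

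After subtracting $(M\bar d)_j$, receiver $j\in\mathcal F$ observes
$$\kappa_j+\sum_kM_{jk}\lambda_k-G_j/p_j+\sqrt{\alpha_j}N_j,\qquad \kappa=s-M_{\mathcal F}T_{\mathcal F}.$$
Here $s_j=S_j-\sum_{k\notin\mathcal F}M_{jk}\bar T_k$ is known to all transmitters. The last two terms of the observation have total norm at most $2\sqrt n$ with high probability.

*Choosing the shifts.* For $j\in\mathcal F$, let $\mathcal K_j$ be independent Poisson processes with one expected point per ball of radius $\beta\sqrt n$, where $\beta=8(4c+1)^{2K}$. Call $\kappa_j\in\mathcal K_j$ *isolated* if no other point of $\mathcal K_j$ lies within $4\sqrt n$ of $\kappa_j+\sum_kM_{jk}(\lambda_k-\lambda_k')$ for any possible values $\lambda,\lambda'$. A point added at a prescribed location fails to be isolated with probability at most $2^{-n}$.

Let $\mathcal N$ count the tuples $\kappa\in\prod_j\mathcal K_j$ for which every block of $M_{\mathcal F}^{-1}(s-\kappa)$ has norm at most $\sqrt n$. Let $\pi_J$ be the density of $M_JT$ when $T$ is uniform on this product of balls. The density of $T$ is at most $n^{O(1)}$ times the standard Gaussian density. Grouping pairs of tuples by the set $J$ on which they coincide gives
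$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le\sum_{J\ne\emptyset}(2\pi e\beta^2)^{n|J|/2}\sup\pi_J\le n^{O(1)}\sum_{J\ne\emptyset}\left(\frac{(e\beta^2)^{|J|}}{\det(M_JM_J^{\mathsf T})}\right)^{n/2}.$$
This tends to zero if $\Theta\ge(e\beta^2)^K$.

The expected number of counted tuples with a non-isolated component is at most $K2^{-n}\mathbb E\mathcal N$. So with high probability some counted tuple has only isolated components. All transmitters select the same such tuple by a fixed rule and set $T_{\mathcal F}=M_{\mathcal F}^{-1}(s-\kappa)$.

*Decoding.* Isolation lets receiver $j$ identify $\kappa_j$. If also $\Theta\ge4(Kc+2)$, it then recovers the interfering points $\lambda_k$ in decreasing order of gain. At each stage the remaining terms have norm less than $|M_{jk}|\sqrt n/4$, which is at most half the minimum distance of $M_{jk}\Gamma_k$. The receiver is left with $\lambda_j-G_j/p_j+\sqrt{\alpha_j}N_j$, and Lemma 1 recovers its message. Fix a good realization of all random choices and let $\epsilon\to0$. ∎

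## References

[1] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[2] Y.-H. Kim, A. Sutivong and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. ISIT*, 2004.

[3] A. Khisti, U. Erez, A. Lapidoth and G. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, 2007.

[4] L. Zhang, J. Jiang and S. Cui, "Interference channel with state information," arXiv:1104.3661.

[5] R. Duan, Y. Liang and S. Shamai, "State-dependent Gaussian interference channels: Can state be fully canceled?" *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[6] Y. Sun, R. Duan, Y. Liang and S. Shamai, "State-dependent interference channel with correlated states," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019; arXiv:1806.00937.

[7] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, 2005.

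[8] T. Philosof, R. Zamir, U. Erez and A. Khisti, "Lattice strategies for the dirty multiple access channel," *IEEE Trans. Inf. Theory*, 2011.

[9] S. Ghasemi-Goojani and H. Behroozi, "On the achievable rate-regions for state-dependent Gaussian interference channel," arXiv:1301.5535.

[10] J. Zhu and M. Gastpar, "On lattice codes for Gaussian interference channels," *Proc. ISIT*, 2015.

[11] S. Sridharan, A. Jafarian, S. Vishwanath, S. A. Jafar and S. Shamai, "A layered lattice coding scheme for a class of three user Gaussian interference channels," arXiv:0809.4316.

[12] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[14] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

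[15] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[16] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, 2008.

[17] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
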